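# The Precision Required to Estimate a Boolean Perceptron under a Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boolean perceptron is determined by its Chow parameters, that is, by the probability that it is satisfied together with its average satisfying assignment. We ask how accurately these quantities must be known in order to determine the perceptron up to error $\epsilon$, when the input bits are independent and have arbitrary biases.

Let $N$ be the largest codimension of a subcube of probability at least $\epsilon$, or $\lfloor\log(1/\epsilon)\rfloor$ if that is larger. We prove that Euclidean accuracy $N^{-(1/2+o(1))N}$ suffices, for every product distribution and in every dimension. For the $p$-biased distribution we prove that this is optimal, including the constant $1/2$, uniformly in $p$, and even when both of the functions being compared are perceptrons. It follows that the sample size needed to learn a perceptron from one attribute per $p$-biased example is $N^{(1+o(1))N}$, up to a factor polynomial in the dimension.

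**Key words.** Threshold functions, Chow parameters, product distributions, restricted focus of attention

## 1 Introduction

A *boolean perceptron* is a function $F:\{0,1\}^n\to\{0,1\}$ whose satisfying assignments are the solutions of one linear inequality $w\cdot x\ge t$. Suppose that $x$ is drawn from a product distribution $D$ with mean $\bar x=(p_1,\dots,p_n)$, where $0<p_i<1$. The *Chow vector* of a real function $G$ on the cube is
$$\chi(G)=\mathbb E\big[G(x)\,(1,\;x-\bar x)\big]\in\mathbb R^{n+1}.$$
For boolean $G$ this equals $\Pr(G=1)\cdot(1,\mu(G)-\bar x)$, where $\mu(G)$ is the average satisfying assignment. In particular, if $F$ and $G$ are satisfied with the same probability, then $\|\mu(F)-\mu(G)\|\ge\|\chi(F)-\chi(G)\|$.

Chow's argument [4] shows that no other function with values in $[0,1]$ shares its Chow vector with a perceptron. Goldberg [10] studied how small $\|\chi(F)-\chi(G)\|$ can be, under the uniform distribution, when $G$ disagrees with the perceptron $F$ with probability $\epsilon$.

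We give a bound for all product distributions in terms of a single parameter. Call the pair $(\epsilon,N)$ *admissible* for $D$ if $2^{-N-1}<\epsilon\le 1/2$ and every subcube obtained by fixing $N+1$ coordinates has probability less than $\epsilon$. Our main result, Theorem 3, says that for an admissible pair,
$$\mathbb E|F-G|\ge\epsilon\quad\Longrightarrow\quad\|\chi(F)-\chi(G)\|\ge N^{-(1/2+o(1))N}.$$

Let $D_p$ be the distribution in which every bit equals 1 with probability $p\le1/2$. For $D_p$ we may take $N$ to be
$$N_p(\epsilon)=\left\lfloor\frac{\ln(1/\epsilon)}{\ln(1/(1-p))}\right\rfloor .$$
Theorem 4 shows that, for every $p$, the resulting bound is attained by a pair of perceptrons. The precision required under $D_p$ is therefore $N^{-(1/2+o(1))N}$ as $\epsilon\to0$, uniformly in $p$. At $p=1/2$ this is $\epsilon^{(1/2+o(1))\log\log(1/\epsilon)}$. For a fixed small $\epsilon$ and $p\to0$, it is $p^{\Theta(1/p)}$.

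### 1.1 Background and Previous Results

The following results concern the uniform distribution. Birkendorf et al. [3] treated perceptrons with polynomially bounded integer weights. For general perceptrons, the successive lower bounds on the distance were:

- $(\epsilon/n)^{O(\log(n/\epsilon)\log(1/\epsilon))}$, by Goldberg [10];
- $2^{-\tilde O(1/\epsilon^2)}/\mathrm{poly}(n)$, by Servedio [16];
- $2^{-\tilde O(1/\epsilon^2)}$, by O'Donnell and Servedio [15];
- $\epsilon^{O(\log^2(1/\epsilon))}$, by De, Diakonikolas, Feldman and Servedio [5].

The last is the strongest published bound that we know of, and it is the one used in recent work on robust learning [7]. It is also shown in [5] that the distance between a perceptron and a bounded function can be as small as $\epsilon^{\Omega(\log\log(1/\epsilon))}$. That result rests on Håstad's perceptrons with large weights [12]. Diakonikolas and Kane [8] proved a dimension-free bound for polynomial threshold functions.

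The statistical motivation is the "restricted focus of attention" (RFA) model of Ben-David and Dichterman [2], in which product distributions are the customary assumption. Goldberg suspected that $\mathrm{poly}(n/\epsilon)$ examples suffice when one attribute of each is visible. He also raised the possibility of a better distance bound when both functions are perceptrons. Theorems 4 and 6 show that restricting to perceptrons does not change even the leading constant in the exponent, and that the sample size is not polynomial.

Several ingredients of our proofs come from earlier work.

- Lemma 1(b) is the subspace bound of Odlyzko [14], which also appears in [10].
- Passing from concentration to near-integer multiples of the weight vector is the method of Esseen [9] and Halász [11].
- Diakonikolas and Kane [8] rescale a polynomial to be nearly integral, and show that its integer part vanishes on most near-zeros. Theorem 2 uses this idea, together with an extremal choice of weights in the tradition of [13].
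- Applying Chow's argument to a better-behaved substitute for the given weights follows [15].
- Our use of sums of many points from a subset of the cube was suggested by inequalities for additive energies such as those of [6], although we do not use those inequalities.

The construction in Theorem 4 uses the following extension of Håstad's result.

**Fact (Alon and Vũ [1]).** *The largest absolute value of an entry of $M^{-1}$, over all invertible $s\times s$ matrices $M$ with entries in $\{0,1\}$, is $s^{(1/2+o(1))s}$.*

### 1.2 Notation and Terminology

Let $V=\{0,1\}^n$, and call its elements *vertices*. Probabilities and expectations refer to $D$ unless stated otherwise. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, $d_E$ for Euclidean distance, $\mathrm{Span}$ for affine span, and $t_+=\max(t,0)$. The orthogonal projection onto a linear subspace $U$ is $P_U$.

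An affine function $u(x)=u_0+w\cdot(x-\bar x)$ has *weight vector* $w$ and norm $\|u\|=(u_0^2+\|w\|^2)^{1/2}$. We have $\mathbb E[gu]=\chi(g)\cdot(u_0,w)$ and $\mathbb E u^2\le\|u\|^2$. Consequently $\|\chi(g)\|^2\le\mathbb E g^2$ for every real function $g$.

Let $H_i=-\ln\max(p_i,1-p_i)$. Among the subcubes that fix a set $I$ of coordinates, the most likely has probability $\exp(-\sum_{i\in I}H_i)$.

Relative entropy, in natural units, is denoted $\mathrm{KL}$. For bits with means $q$ and $p$ we write it as $\mathrm{kl}(q,p)$.

In Theorems 1, 2, 3 and 5, $N$ is sufficiently large and $o(1)$ denotes a function of $N$ alone that tends to 0. (Increasing $N$ preserves admissibility.) In Theorems 4 and 6, $\epsilon$ is sufficiently small and $o(1)$ tends to 0 with $\epsilon$, uniformly in $p$. All implied constants are absolute.

## 2 Geometric Results

The section is organised as follows.

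1. Lemmas 1–3 are elementary facts about subspaces and projections.
2. Theorem 1 shows that if a slab has large probability, then many multiples of its normal vector lie close to the integer lattice. The constant $1/2$ arises here.
3. Theorem 2 uses Theorem 1 to find an affine function of small norm that classifies most of the cube with margin 1.
4. Theorem 3 deduces the lower bound on the distance between Chow vectors.
5. Lemma 4 and Theorem 4 construct two perceptrons that attain this bound.

**Lemma 1.** *Let $(\alpha,N)$ be admissible.*

*(a) If $|I|>N$, then $\sum_{i\in I}H_i>|I|\ln(1/\alpha)/(N+1)$.*

*(b) An affine subspace of codimension greater than $N$ has probability less than $\alpha$.*

**Proof.** For $|I|=N+1$, part (a) is the definition of admissibility. For larger $I$, average over its subsets of size $N+1$.

On a subspace of codimension $k$, some set $I$ of $k$ coordinates is determined by the others. Conditioning on the others bounds the probability of the subspace by $\exp(-\sum_{i\in I}H_i)$, which gives (b). $\square$

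**Lemma 2.** *For a linear subspace $U$ and $R>0$,*
$$\Pr\big(\|P_U(x-\bar x)\|^2>\dim U+R\big)\le e^{-R}.$$

**Proof.** Let $g$ be a standard Gaussian vector in $U$. By Hoeffding's lemma,
$$\mathbb E_x e^{\|P_U(x-\bar x)\|^2}=\mathbb E_g\mathbb E_x e^{\sqrt2\,g\cdot(x-\bar x)}\le\mathbb E_g e^{\|g\|^2/4}=2^{(\dim U)/2}.$$
Now apply Markov's inequality. $\square$

**Lemma 3.** *Let $b_1,\dots,b_k\in\mathbb R^n$ have norm at most $B$. As $\xi$ ranges over the unit ball, the vector $(\lfloor b_j\cdot\xi\rfloor)_{j\le k}$ takes at most $6^ke^{B^2/2}$ values.*

**Proof.** Let $M$ have rows $b_j$, and let $E$ be the image of the unit ball under $M$. Every unit cube that meets $E$ lies within distance $\sqrt k$ of $E$. By comparing support functions, this neighbourhood of $E$ lies in the ellipsoid with support function $y\mapsto(2y^T(MM^T+kI)y)^{1/2}$.

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So this ellipsoid has volume at most
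$$(4\pi e)^{k/2}\det(I+MM^T/k)^{1/2}\le6^k\exp\big(\mathrm{tr}(MM^T)/2k\big)\le 6^ke^{B^2/2}.\qquad\square$$

**Theorem 1.** *Let $(\alpha,N)$ be admissible, and suppose that $\Pr(|w\cdot x-c|\le1)\ge\alpha$. Put $r=1/\ln N$ and*
$$\Theta=\{\theta\in[0,1/8]:\ d_E(\theta w,\mathbb Z^n)\le r\}.$$
*Then the Lebesgue measure of $\Theta$ satisfies $|\Theta|\ge N^{-(1/2+o(1))N}$.*

**Proof.** We add up many independent points of the slab, and compare the sum with a random vector that has independent coordinates.

Let $Y$ have distribution $D$ conditioned on $|w\cdot x-c|\le1$. Define
$$q_i=\Pr(Y_i=1\mid Y_1,\dots,Y_{i-1}),\qquad \kappa_i=\mathbb E\,\mathrm{kl}(q_i,p_i),\qquad v_i=\mathbb E\,q_i(1-q_i),$$
and let $\sigma_i^2=\mathrm{Var}\,Y_i$. Put $L=\ln(1/\alpha)$, so that $\ln2\le L<(N+1)\ln 2$. The chain rule and Pinsker's inequality give
$$\sum_i\kappa_i\le L,\qquad \sigma_i^2-v_i=\mathrm{Var}\,q_i\le\kappa_i/2. \tag{1}$$

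**Step 1: few coordinates are nearly determined by their predecessors.** Let
$$\eta=(\ln N)^{-1/2},\qquad v_*=\frac{\eta L}{N+1},\qquad I=\{i:v_i<v_*\}.$$
We claim that, for every $i$ and every $q\in[0,1]$,
$$\mathrm{kl}(q,p_i)+2\ln(1/\eta)\,q(1-q)\ge(1-2\eta)H_i. \tag{2}$$
By symmetry assume that $p=p_i\le1/2$. The log-sum inequality gives
$$\mathrm{kl}(q,p)+q\ln(1/\eta)\ge-\ln(1-p+p\eta),$$
$$\mathrm{kl}(q,p)+(1-q)\ln(1/\eta)\ge-\ln(p+(1-p)\eta).$$
Also, since $p\le H_i$,
$$p+(1-p)\eta\le1-p+p\eta\le(1-p)e^{2\eta p}\le e^{-(1-2\eta)H_i}.$$
Now (2) follows from $2q(1-q)\ge\min(q,1-q)$.

Put $q=q_i$ in (2), take expectations, and sum over $I$. This gives
$$(1-2\eta)\sum_{i\in I}H_i\le L+2\ln(1/\eta)\,|I|\,v_*.$$
If $|I|>N$, Lemma 1(a) then yields $|I|\,(1-2\eta-2\eta\ln(1/\eta))\le N+1$. So in all cases
$$|I|\le(1+o(1))N. \tag{3}$$

**Step 2: comparison with independent coordinates.** Let $m=\lceil N\ln^4N\rceil$ and $s=\lceil m/v_*\rceil$. Then $m\le s\le2m/v_*=N^{O(1)}$. Let $Z=Y^1+\dots+Y^s$ be a sum of independent copies of $Y$.

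Define $Z'\in\mathbb Z^n$ with independent coordinates as follows.

- For $i\notin I$, $Z'_i$ has the same binomial distribution as $Z_i$.
- For $i\in I$, $\Pr(Z'_i=z)$ is proportional to $e^{-(z-z_i)^2/2m}$, where $z_i$ is an integer nearest to $\mathbb EZ_i$. The normalising sum is at most $1+\sqrt{2\pi m}\le4\sqrt m$.

By the chain rule, $\mathrm{KL}(Z\|Z')=\sum_iK_i$. Here $K_i$ is the expected relative entropy of the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$, with respect to the law of $Z_i'$.

For $i\in I$, we bound relative entropy by cross-entropy and use (1):
$$K_i\le\ln(4\sqrt m)+\frac{s\sigma_i^2+1/4}{2m}\le\frac12\ln m+3+\frac{\kappa_i}{2v_*}.$$

For $i\notin I$, $K_i$ is the mutual information between $Z_i$ and $(Z_1,\dots,Z_{i-1})$. It is at most the mutual information between $Z_i$ and $\mathcal F$, where $\mathcal F$ consists of the first $i-1$ coordinates of all the copies. Let $q_i^l$ be the value of $q_i$ in copy $l$, and put
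$$\phi_l=\frac{Y_i^l-\mathbb EY_i}{\sigma_i},\qquad\rho_l=\frac{q_i^l-\mathbb EY_i}{\sigma_i}.$$
For $J\subseteq\{1,\dots,s\}$, write $\phi_J$ and $\rho_J$ for the products over $l\in J$.

The law of $(Y_i^1,\dots,Y_i^s)$ given $\mathcal F$ has density $\prod_l(1+\rho_l\phi_l)$ with respect to its unconditional law. Hence the corresponding density for $Z_i$ is
$$\sum_J\rho_J\,\mathbb E[\phi_J\mid Z_i].$$
By symmetry, $\mathbb E[\phi_J\mid Z_i]$ is the average of the orthonormal functions $\phi_{J'}$ with $|J'|=|J|$. Its second moment is therefore $1/\binom s{|J|}$. The $\rho_l$ are independent with mean zero, so the $\rho_J$ are orthogonal, with $\mathbb E\rho_J^2=(1-v_i/\sigma_i^2)^{|J|}$.

Thus, when $\mathcal F$ and $Z_i$ are drawn independently, the density has second moment
$$\sum_{j=0}^s(1-v_i/\sigma_i^2)^j\le\sigma_i^2/v_i.$$
By Jensen's inequality and (1), $K_i\le\ln(\sigma_i^2/v_i)\le\kappa_i/(2v_*)$.

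Summing over all $i$, and using (1) and (3),
$$\mathrm{KL}(Z\|Z')\le|I|\Big(\frac12\ln m+3\Big)+\frac{N+1}{2\eta}\le\Big(\frac12+o(1)\Big)N\ln N.$$
The vector $Z$ always satisfies $|w\cdot Z-sc|\le s$. It follows that
$$\Pr(|w\cdot Z'-sc|\le s)\ge e^{-\mathrm{KL}(Z\|Z')}\ge N^{-(1/2+o(1))N}. \tag{4}$$

**Step 3: Fourier transform.** Every coordinate of $Z'$ satisfies
$$|\mathbb Ee^{2\pi \mathrm i\xi Z'_i}|\le\exp\big(-\tfrac m2\sin^2\pi\xi\big)\qquad(\xi\in\mathbb R).$$
For $i\notin I$, the left side is $(1-4\sigma_i^2\sin^2\pi\xi)^{s/2}$, and $s\sigma_i^2\ge m$. For $i\in I$, Jacobi's triple product identity shows that the left side equals
$$\prod_{j\ge1}\Big(1-\frac{4b_j}{(1+b_j)^2}\sin^2\pi\xi\Big),\qquad b_j=e^{-(2j-1)/2m},$$
and $4b_j/(1+b_j)^2\ge3/4$ for $j\le m$.

Consequently $\varphi(\theta)=\mathbb Ee^{2\pi\mathrm i\theta\,w\cdot Z'}$ satisfies
$$|\varphi(\theta)|\le\exp\big(-2m\,d_E(\theta w,\mathbb Z^n)^2\big).$$
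With $b=1/(2s)\le1/8$, the kernel
$$\Big(\frac{\sin\pi by}{\pi by}\Big)^2=\frac1b\int_{-b}^b\Big(1-\frac{|\theta|}b\Big)e^{2\pi\mathrm i\theta y}\,d\theta$$
is nonnegative, and is at least $4/\pi^2$ for $|y|\le s$. Therefore
$$\Pr(|w\cdot Z'-sc|\le s)\le10s\int_0^{1/8}|\varphi(\theta)|\,d\theta\le10s\big(|\Theta|+e^{-2N\ln^2N}\big).$$
Comparison with (4) completes the proof. $\square$

**Theorem 2.** *Let $(\alpha,N)$ be admissible, let $F$ be a perceptron, and put $f=2F-1$. There is an affine function $u$ with*
$$\|u\|\le N^{(1/2+o(1))N}\qquad\text{and}\qquad\mathbb E(1-fu)_+\le\alpha+4^{-N}.$$

**Proof.** Put $\gamma=8^{-N}$ and $R=4N\ln N$. Call a vertex *typical* for a linear subspace $U$ if $\|P_U(x-\bar x)\|^2\le\dim U+R$. By Lemma 2, the atypical vertices have probability at most $N^{-4N}$.

**Step 1: a set whose span survives small deletions.** Choose an affine function $\ell$ with $f\ell>0$ on $V$. Scale it so that
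$$\Pr(|\ell|<1)\le\alpha+(N+1)\gamma\le\Pr(|\ell|\le1).$$
Start with $S=\{x\in V:|\ell(x)|\le1\}$. As long as $\mathrm{Span}(S)$ can be reduced by deleting from $S$ a set of probability at most $\gamma$, make such a deletion.

After $N+1$ deletions we would have a set of probability at least $\alpha$ and codimension greater than $N$, contrary to Lemma 1(b). So the process stops with $\Pr(S)\ge\alpha$, and
$$S'\subseteq S,\quad\Pr(S\setminus S')\le\gamma\quad\Longrightarrow\quad\mathrm{Span}(S')=\mathrm{Span}(S). \tag{5}$$

Let $\Lambda$ be the space of vectors $a$ for which $a\cdot x$ is constant on $S$. By Lemma 1(b), $\dim\Lambda\le N$. Let $U_0$ be the linear span of $\Lambda$ and the weight vector of $\ell$. Let $X$ be the set of vertices typical for $U_0$.

**Step 2: the choice of $u$.** Consider the affine functions $u$ such that
$$u=\ell\ \text{ on }S,\qquad fu\ge\min(1,|\ell|)\ \text{ on }X.$$
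They form a closed polyhedron containing $\ell$. Each is determined by its weight vector, which lies in $U_0$. Choose the one whose weight vector $w$ is shortest, and let $T=\{x\in X:|u(x)|\le1\}$.

Suppose that $a\cdot x$ takes a constant value $a_0$ on $S\cup T$. The inequalities are strict on $X\setminus T$, so we may add to $u$ any sufficiently small multiple of $a\cdot x-a_0$, of either sign. Minimality of $\|w\|$ therefore gives
$$a\cdot x\text{ is constant on }S\cup T\quad\Longrightarrow\quad a\cdot w=0. \tag{6}$$

**Step 3: the length of $w$.** We may assume that $\|w\|\ge1$. Since $|u|\le1$ on $S$, Theorem 1 applies to $w$. For $\theta\in\Theta$ write
$$\theta w=a(\theta)+\xi(\theta),\qquad a(\theta)\in\mathbb Z^n,\quad\|\xi(\theta)\|\le r.$$
Let $U$ be the linear span of $w$ and all the $a(\theta)$, and let $k=\dim U$.

If $j\ge1$ of the vectors $a(\theta)$ are linearly independent, their exterior product has integer coordinates and so has norm at least 1. Expand it using $a(\theta)=\theta w-\xi(\theta)$. Terms containing $w$ twice vanish, so
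$$1\le r^j+j\|w\|r^{j-1}\le2\|w\|(2r)^{j-1}.$$
Hence
$$k\le2+\frac{\ln(2\|w\|)}{\ln(1/(2r))}. \tag{7}$$

Let $S'$ consist of the members of $S$ that are typical for both $U$ and $U_0$. By (5), $S'$ has the same span as $S$. Fix $x^0\in S'$. By linear algebra we can choose $x^1,\dots,x^{k_1}\in S'$ and $x^{k_1+1},\dots,x^{k_2}\in T$, with $k_2\le k$, so that the following hold for every $a\in U$.

1. If $a\cdot(x^j-x^0)=0$ for all $j\le k_1$, then $a\in\Lambda$.
2. If $a\cdot(x^j-x^0)=0$ for all $j\le k_2$, then $a\cdot x$ is constant on $S\cup T$.

Put $b_j=P_U(x^j-x^0)$ for $j\le k_1$, and $b_j=P_{U_0}(x^j-x^0)$ for $j>k_1$. Typicality gives $\|b_j\|^2\le4(k+2R)$. By Lemma 3, the vector $(\lfloor2b_j\cdot\xi(\theta)\rfloor)_{j\le k_2}$ takes at most
$$K=6^k\exp\big(8r^2(k+2R)\big)=e^{O(k+N)}$$
values on $\Theta$.

One of these values is taken on a set of measure at least $|\Theta|/K$. That set contains $\theta,\theta'$ with $\tau=\theta-\theta'\ge|\Theta|/(2K)$. Let $a=a(\theta)-a(\theta')$ and $\xi=\tau w-a$. Then $a,\xi\in U$, $\|\xi\|\le2r$, and $|b_j\cdot\xi|<1/2$ for all $j$.

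For $j\le k_1$ we have $\xi\cdot(x^j-x^0)=\xi\cdot b_j$. Hence
$$|a\cdot(x^j-x^0)|\le\tau\,|u(x^j)-u(x^0)|+|\xi\cdot b_j|<\tfrac14+\tfrac12.$$
The left side is an integer, so it is zero. Thus $a\in\Lambda$, and therefore $\xi\in U_0$.

It follows that $\xi\cdot(x^j-x^0)=\xi\cdot b_j$ for $j>k_1$ as well, and the same calculation gives $a\cdot(x^j-x^0)=0$ for these $j$. By (6), $a\cdot w=0$. So $\tau\|w\|^2=\xi\cdot w\le2r\|w\|$, which gives $\|w\|\le K/|\Theta|$. In other words,
$$\ln\|w\|\le\big(\tfrac12+o(1)\big)N\ln N+O(k+N).$$
By (7), $k\le3+o(1)\ln\|w\|$. We conclude that $\|w\|\le N^{(1/2+o(1))N}$.

**Step 4: conclusion.** Take any $x^0\in S\cap X$. Since $w\in U_0$,
$$|u(\bar x)|\le|u(x^0)|+|w\cdot(x^0-\bar x)|\le1+\|w\|\sqrt{N+1+R}.$$
This gives the bound on $\|u\|$.

On $X$, the quantity $(1-fu)_+$ is at most 1, and it vanishes unless $|\ell|<1$. By the Cauchy–Schwarz inequality, the vertices outside $X$ contribute at most $N^{-4N}+\|u\|N^{-2N}$ to its expectation. So
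$$\mathbb E(1-fu)_+\le\alpha+(N+1)8^{-N}+2N^{-N}\le\alpha+4^{-N}.\qquad\square$$

**Theorem 3.** *Let $D$ be any product distribution, and let $(\epsilon,N)$ be admissible for $D$. If $F$ is a perceptron and $G:V\to[0,1]$ satisfies $\mathbb E|F-G|\ge\epsilon$, then*
$$\|\chi(F)-\chi(G)\|\ge N^{-(1/2+o(1))N}.$$

**Proof.** Let $\alpha=\epsilon^{(N+2)/(N+1)}$. By Lemma 1(a), the pair $(\alpha,N+1)$ is admissible. Also
$$\epsilon-\alpha\ge\frac{\alpha\ln2}{N+1}\ge2\cdot4^{-N-1}.$$
Take $u$ from Theorem 2 for this pair. Since $F-G=f\,|F-G|$ and $|F-G|\le1$,
$$\|u\|\,\|\chi(F)-\chi(G)\|\ge\mathbb E\big[|F-G|\,fu\big]\ge\mathbb E|F-G|-\mathbb E(1-fu)_+\ge4^{-N-1}.$$
The bound on $\|u\|$ finishes the proof. $\square$

We turn to the matching construction. For the rest of this section the distribution is $D_p$. The next lemma converts a signed function supported on a subspace into the difference of two perceptrons.

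**Lemma 4.** *Let $A$ be an affine subspace of $\mathbb R^{n_0}$, and let $h:\{0,1\}^{n_0}\to[-1,1]$ vanish outside $A$. Let $v_0$ be an affine function with $|v_0|\le1$ at every vertex in $A$. For $k\ge1$ put $\zeta=2(1-p/2)^k$. Then there are perceptrons $F,G$ on $n_0+2k$ bits with*
$$\Pr(F\ne G)\ge\mathbb E[hv_0]-\zeta,\qquad\|\chi(F)-\chi(G)\|\le\|\chi(h)\|+2\sqrt\zeta.$$

**Proof.** Write $x$ for the original bits and $a_j,a_j'$ ($1\le j\le k$) for the new ones. Let $\psi=\sum_j2^j(a_j-a'_j)$. Let $\Phi$ be the linear span of the functions $1$, $x_i$ and $a_j+a_j'$.

Consider the functions $g$ on the larger cube that satisfy $|g|\le1$, vanish when $x\notin A$, and have $\mathbb E[g\phi]=\mathbb E[h\phi]$ for all $\phi\in\Phi$. The function $h$ is one of them. Choose one that minimises $\mathbb E|g\psi|$.

By averaging, we may assume that $g$ is invariant under exchanging $a$ with $a'$. Then $\chi(g)$ is $\chi(h)$ padded with zeros. Moreover, $\mathbb E|g|\ge\mathbb E[gv_0]=\mathbb E[hv_0]$.

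By linear programming duality, there is $v\in\Phi$ such that at every vertex with $x\in A$, the value of $g$ maximises $gv-|g\psi|$ over $[-1,1]$. At these vertices, therefore, $g=\mathrm{sign}(v)$ if $|v|>|\psi|$, and $g=0$ if $|v|<|\psi|$.

To bound the probability of a tie, condition on $x$ and on all the sums $a_j+a'_j$. This fixes $v$. If $d$ of the sums equal 1, then $\psi$ is uniform on $2^d$ distinct values. Hence
$$\Pr(|v|=|\psi|)\le2\,\mathbb E\,2^{-d}=2(1-p(1-p))^k\le\zeta.$$

A generic combination of the equations of $A$ gives an affine function $\ell(x)$ that vanishes on $A$ and at no vertex outside $A$. Scale it so that its nonzero values on the cube exceed $\max(|\psi|+|v|)$ in absolute value. Define $F$ by $\ell+\psi+v\ge0$, and $G$ by $\ell+\psi-v\ge0$. Then $F-G=g$ except at ties. Both conclusions follow, the second from $\|\chi(F-G-g)\|^2\le\mathbb E(F-G-g)^2\le4\zeta$. $\square$

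**Theorem 4.** *Let $0<p\le1/2$, $N=N_p(\epsilon)$ and $n\ge N^3$. There are perceptrons $F,G$ on $n$ bits such that, under $D_p$,*
$$\Pr(F\ne G)\ge\epsilon\qquad\text{and}\qquad\|\chi(F)-\chi(G)\|\le N^{-(1/2-o(1))N}.$$

**Proof.** Since $\ln(1/(1-p))\le2p$, we have $pN\ge\frac12\ln(1/\epsilon)-\frac12$. Thus $1/p=o(N)$. Put
$$s=\lfloor N/\ln^3N\rfloor,\qquad J=\lceil N/\ln N\rceil,\qquad K=J+B,$$
where the integer $B\le N/s$ will be fixed later.

We build a chain of $J$ short stages followed by $B$ long stages. The long stages supply the growth $N^{N/2}$. The short stages have two purposes. They make the required masses small enough to be carried by unlikely vertices, and they create a large denominator that excludes unwanted vertices from $A$.

**Step 1: the chain.** The variables are *links* $y_0,\dots,y_K$, together with $s$ *private* variables for each $b$ with $J<b\le K$. For $1\le b\le K$, *stage* $b$ consists of $y_{b-1}$, $y_b$ and the private variables of $b$, if there are any. Write $y$ for the vector of all these variables, and $e_b$ for the unit vector of link $b$.

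We define a weight vector $w$, with link weights $w_0=1,w_1,\dots,w_K$. We also define sets $\mathcal R_b$ of nonnegative integer vectors, supported on stage $b$ and orthogonal to $w$, such that
$$e_{b-1}-\frac{w_{b-1}}{w_b}e_b=\sum_{y\in\mathcal R_b}c_y\,y,\qquad|c_y|\le2. \tag{8}$$

For $b\le J$, take $w_b=-\frac32w_{b-1}$ and $\mathcal R_b=\{3e_{b-1}+2e_b\}$.

For $b>J$, take an extremal $s\times s$ matrix $M$ from the theorem of Alon and Vũ. Order its rows and columns so that the entry of $M^{-1}$ of largest absolute value is $\omega=(M^{-1})_{1s}$. Choose $\iota\in\{0,1\}$ so that the rational number $\omega-\iota$ has odd numerator in lowest terms.

Regard the columns $M_1,\dots,M_s$ as vectors on the private variables of stage $b$. Let $e'$ be the unit vector of the last private variable, and set
$$\mathcal R_b=\{e_{b-1}+M_1,\ M_2,\ \dots,\ M_s,\ \iota e_{b-1}+e'+e_b\}.$$
Let the private weights be $-w_{b-1}$ times the first row of $M^{-1}$, and let $w_b=(\omega-\iota)w_{b-1}$. All members of $\mathcal R_b$ are then orthogonal to $w$.

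Combining the first $s$ members with coefficients $(M^{-1})_{js}$ gives $\omega e_{b-1}+e'$. Subtracting the last member and dividing by $\omega-\iota$ gives (8).

Now divide (8) by $w_{b-1}$ and sum over $b$. We obtain
$$e_0-\sum_{b=1}^K\sum_{y\in\mathcal R_b}\frac{c_y}{w_{b-1}}\,y=\frac{e_K}{w_K},\qquad|w_K|\ge(|\omega|-1)^B=N^{(1/2-o(1))Bs}. \tag{9}$$

**Step 2: integer values are small.** Suppose that $y$ is supported on a single stage $b$, with link entries in $\{0,1,2,3\}$ and private entries in $\{0,1\}$. We claim that
$$w\cdot y\in\mathbb Z\quad\Longrightarrow\quad|w\cdot y|\le11. \tag{10}$$

If $b\le J$, then $w\cdot y=\pm3^{b-1}(2y_{b-1}-3y_b)/2^b$, where $|2y_{b-1}-3y_b|\le9$. This can be a nonzero integer only when $b\le3$, and then its absolute value is at most $81/8$.

If $b>J$, Cramer's rule gives $w\cdot y=w_{b-1}\,a/\det M$ for an integer $a$ with $|a|\le(s+9)\,s!<2^J$. In lowest terms, $w_{b-1}$ has odd numerator and denominator divisible by $2^J$. So $w\cdot y$ is an integer only when $a=0$. This proves (10).

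**Step 3: the subspace $A$.** Write the numbers $1,\dots,B$ in binary. For each digit position and each digit value, form the set of stages $b>J$ for which $b-J$ has that digit in that position. Let $\mathcal G$ be the resulting family of $O(\ln\ln N)$ sets.

Introduce *selectors* $z_1,\dots,z_K$, *slacks* $y'_0,\dots,y'_K$ and $y'_\Gamma$ for $\Gamma\in\mathcal G$, and a *carry* $t$. Put $z_0=z_{K+1}=0$, and let $\{w\}$ be the vector of fractional parts of $w$. Impose the equations
$$\sum_bz_b=1,\qquad y_b+y'_b=3(z_b+z_{b+1})\quad(0\le b\le K),\qquad t=\{w\}\cdot y,$$
$$(\text{sum of the private variables of the stages in }\Gamma)+y'_\Gamma=s\sum_{b\in\Gamma}z_b\quad(\Gamma\in\mathcal G).$$

Represent each variable as the number of ones in its own *register* of bits. With $\vartheta=(2/3)^{1/7}$, the register lengths are:

- $1$ for each private variable;
- $\lceil\vartheta^b/p\rceil+3$ for each of $y_b$, $y_b'$ and $z_b$;
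- $s$ for each $y'_\Gamma$;
- $\lceil1/p\rceil+s+5$ for $t$.

The total number of bits is
$$n_0=Bs+O(1/p+J+B+s\ln\ln N)=Bs+o(N).$$
The equations define an affine subspace $A\subseteq\mathbb R^{n_0}$.

At a vertex in $A$, exactly one selector $z_b$ equals 1 and the others are 0. The link equations force $y_{b-1},y_b\le3$, and force all other links to vanish. Every long stage other than $b$ belongs to some $\Gamma$ that omits $b$, so its private variables vanish too. The carry equation makes $w\cdot y$ an integer. By (10), the affine function $v_0=w\cdot y/11$ satisfies $|v_0|\le1$ at every vertex in $A$.

**Step 4: the function $h$.** A *state* is an assignment of values to all the variables. For $y\in\mathcal R_b\cup\{0\}$, and also for $y=e_0$ with $b=1$, let $[y,b]$ be the state that solves the equations with this $y$, with $z_b=1$, and with all other selectors 0. Its values are nonnegative integers that fit in the registers. For the carry, this holds because $w\cdot y$ is an integer and the entries of $y$ sum to at most $\max(5,s+1)$.

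Writing $\delta_\sigma$ for the unit mass at a state $\sigma$, define the signed measure
$$\nu=(\delta_{[e_0,1]}-\delta_{[0,1]})-\sum_{b=1}^K\sum_{y\in\mathcal R_b}\frac{c_y}{w_{b-1}}\,(\delta_{[y,b]}-\delta_{[0,b]}).$$
Its total mass is zero. The vector $[y,b]-[0,b]$ is a linear function of $y$ that does not depend on $b$. So by (9), the first moments of $\nu$ vanish except in the variables $y_K$, $y_K'$ and $t$. In these three they equal $1/w_K$, $-1/w_K$ and $\{w_K\}/w_K$. In particular $\int w\cdot y\,d\nu=1$.

Let $Q=(1-p)^{n_0}$. We claim that there is an absolute constant $C\ge1$ such that
$$Q\,|\nu(\sigma)|\le C\Pr(\sigma)\quad\text{for every state }\sigma. \tag{11}$$
A register of length $g$ holds the value $j\in\{1,\dots,g\}$ with probability at least $(1-p)^g(gp/j)^j$. We consider two cases.

*Case 1: $b\le J$.* The state $[y,b]$ has at most five ones in the carry register, where $gp\ge1$. It has seven other ones, all in registers with $gp\ge\vartheta^b$. Its probability is therefore at least $3^{-7}5^{-5}(2/3)^bQ$. Its $\nu$-mass is $O((2/3)^b)$ in absolute value.

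*Case 2: $b>J$.* The state has $O(s\ln\ln N)$ ones. Since $p\ge1/N$, its probability is at least $Qe^{-o(J)}$. Its $\nu$-mass is at most $2(s+1)(2/3)^J$ in absolute value.

This proves (11). At a vertex with state $\sigma$, define
$$h=\frac{Q\,\nu(\sigma)}{C\Pr(\sigma)}.$$
Then $|h|\le1$, $h$ vanishes outside $A$, $\mathbb Eh=0$, and $\mathbb E[hv_0]=Q/(11C)$. The first moment of each register is shared equally among its bits, so $\|\chi(h)\|\le2/|w_K|$.

**Step 5: the parameters.** Take $B$ as large as possible subject to $n_0\le N-\ln(22C)/p$. Then $Bs=(1-o(1))N$. Also $Q\ge22C(1-p)^N\ge22C\epsilon$, so that $\mathbb E[hv_0]\ge2\epsilon$.

Apply Lemma 4 with $k=\lceil4N\ln N/p\rceil$. Then $\zeta\le2N^{-2N}\le\epsilon$ and $n_0+2k\le N^3$. Together with (9), this gives both assertions of the theorem. Padding with irrelevant bits changes neither of them. $\square$

## 3 Statistical Learning-theoretic Consequences

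In the 1-RFA model there is an unknown perceptron $F$. For each observation the learner chooses an index $i$, possibly adaptively. It then sees $(x_i,F(x))$ for a fresh $x\sim D$. With probability at least $1-\delta$, it must output a function that disagrees with $F$ with probability at most $\epsilon$. We count observations and place no restriction on computation.

**Theorem 5.** *Let $(\epsilon,N)$ be admissible for a known product distribution $D$. Then perceptrons can be learned in the 1-RFA model from*
$$n^2\log(2n/\delta)\cdot N^{(1+o(1))N}$$
*observations. If the learner is given $N$ but not $D$, the same holds with $n^4$ in place of $n^2$.*

**Proof.** Let $\Delta$ be the lower bound in Theorem 3. Each coordinate of $\chi(F)$ is the mean of an observable variable with values in $[-1,1]$. By Hoeffding's inequality, $O(n\Delta^{-2}\log(2n/\delta))$ observations per coordinate estimate $\chi(F)$ to within Euclidean distance $\Delta/3$, with probability at least $1-\delta$.

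Output a perceptron $G$ whose Chow vector is nearest to the estimate. Then $\|\chi(F)-\chi(G)\|\le2\Delta/3$, so $G$ has error less than $\epsilon$ by Theorem 3.

If $D$ is unknown, estimate the $4n$ probabilities $\Pr(x_i=b,\,F=c)$ to within $\tau$. Choose any product distribution $D'$ and perceptron $G$ that reproduce the estimates to within $\tau$. The true pair is one candidate.

The biases of $D$ and $D'$ differ by at most $4\tau$, so their total variation distance is at most $4n\tau$. Under $D$, the $4n$ probabilities for $F$ and for $G$ therefore differ by at most $(4n+2)\tau$. Hence $\|\chi(F)-\chi(G)\|=O(n^{3/2}\tau)$, and it suffices to take $\tau$ to be a small constant times $\Delta n^{-3/2}$. $\square$

**Theorem 6.** *Let $0<p\le1/2$, $N=N_p(\epsilon)$ and $n\ge N^3+2$. Any 1-RFA learner for perceptrons under $D_p$, with error $\epsilon$ and $\delta=1/3$, needs $N^{(1-o(1))N}$ observations.*

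**Proof.** Apply Theorem 4 on $n-2$ bits, with $5\epsilon$ in place of $\epsilon$. Since $N_p(5\epsilon)=(1-o(1))N$, the resulting perceptrons $F,G$ have
$$\Delta:=\|\chi(F)-\chi(G)\|\le N^{-(1/2-o(1))N}.$$
Each of them takes each output value with probability at least $(5\epsilon-\Delta)/2\ge2\epsilon$.

Add two bits with very large weights of equal size and opposite signs, obtaining perceptrons $F'$ and $G'$. When the new bits are equal, these agree with $F$ and $G$ respectively. Otherwise both output the first new bit. Thus $\Pr(F'\ne G')>2\epsilon$, and a successful learner distinguishes $F'$ from $G'$ with probability at least $2/3$.

For every index $i$, each of the four possible observations has probability at least $\epsilon p^2$ under either target. Its probabilities under the two targets differ by at most $2\Delta$. Bounding relative entropy by the $\chi^2$-divergence, one observation contributes at most $16\Delta^2/(\epsilon p^2)$.

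By the chain rule and Pinsker's inequality, the learner needs $\Omega(\epsilon p^2/\Delta^2)$ observations, even if it is adaptive. Since $\epsilon>2^{-N-1}$ and $p\ge1/N$, this is at least $N^{(1-o(1))N}$. $\square$

For the uniform distribution, Theorems 5 and 6 show that the sample size is
$$(1/\epsilon)^{(1+o(1))\log\log(1/\epsilon)},$$
up to a factor polynomial in $n$. The lower bound already holds for $n=O(\log^3(1/\epsilon))$, so no bound polynomial in $n/\epsilon$ is possible. Under $D_p$ with $p\to0$, even a fixed small error requires $(1/p)^{\Omega(1/p)}$ observations, in dimension $O(p^{-3})$.

### 3.1 Conclusions and Open Problems

The largest codimension of a subcube of probability $\epsilon$ bounds the precision required under every product distribution. When the biases are equal, it determines the logarithm of both the precision and the sample size up to a factor $1+o(1)$, apart from the polynomial dependence of the sample size on $n$.

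The matching construction has been given only for equal biases. When the biases are spread over many scales, some coordinates may be too unlikely to take part in the chain of Theorem 4. It would be interesting to find the correct parameter for each individual product distribution.

The error term in Theorem 4 tends to zero with $\epsilon$. For a fixed small $\epsilon$ and $p\to0$, we therefore know the coefficient of $p^{-1}\ln(1/p)$ in the exponent only approximately. Its exact value remains open, as do the lower-order terms in Theorem 3.
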